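# Convex eigenvalue optimization at the Lanczos rate: core subspaces and the Crawford number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of maximizing the smallest eigenvalue of an affine Hermitian family, of norm at most one, over a compact convex set. Cost is measured in products, each of which applies all coefficient matrices to one vector; small reduced problems are solved exactly. Suppose we know an $m$-dimensional subspace on whose orthogonal complement the whole family exceeds a known upper bound for the optimal value by $\delta$. We give a deterministic method with bounded memory that reaches accuracy $\varepsilon$ with $O(m\delta^{-1/2}\log(1/(\delta\varepsilon)))$ products. The bound is independent of the matrix size and of the number of parameters. It requires no simplicity, uniqueness, curvature, or strict complementarity. For small $\delta$, $\varepsilon\le\delta^3$, and large matrices, every deterministic method needs this many products up to a constant factor, even when there is no parameter at all. On this class, optimizing an eigenvalue is therefore no harder than evaluating one. We also give randomized methods that construct the subspace from a known spectral gap. In particular, a positive Crawford number can be computed from scratch at the same rate, plus a cost independent of $\varepsilon$, whether or not the optimal eigenvalue is multiple.

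**Key words.** eigenvalue optimization, Crawford number, subspace method, matrix-vector complexity, multiple eigenvalue, semidefinite programming

**AMS subject classifications.** 65F15, 65Y20, 90C22, 90C25

## 1. Introduction

Subspace methods solve a large eigenvalue optimization problem through a short sequence of large eigenvalue problems. Kangal, Meerbergen, Mengi, and Michiels [5] proved local superlinear convergence for such methods at a simple eigenvalue with nonsingular Hessian. For one parameter, Kressner, Lu, and Vandereycken [8] identified the order $1+\sqrt2$, and Kangal and Mengi [6] obtained quadratic convergence of a modified method at a nondegenerate multiple eigenvalue. All these results treat an exact eigenvector as the unit of work. For a large matrix, each eigenvector takes a long Lanczos run, and the treatment of large-scale problems is left open in [8].

In this work, we count the matrix-vector products themselves. We consider

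$$\varphi_*=\max_{\theta\in\Omega}\varphi(\theta),\qquad \varphi(\theta)=\lambda_{\min}(H(\theta)),\qquad H(\theta)=H_0+\sum_{i=1}^d\theta_iH_i, \tag{1}$$

where the $H_i\in\mathbb C^{n\times n}$ are Hermitian, $\Omega\subset\mathbb R^d$ is nonempty, compact, and convex, and $\|H(\theta)\|_2\le1$ on $\Omega$. The motivating example in [8] is the Crawford number

$$\gamma(A)=\min_{\|v\|_2=1}|v^HAv|=\max_{x^2+y^2\le1}\lambda_{\min}(xS+yK), \tag{2}$$

with $S=(A+A^H)/2$ and $K=(A-A^H)/2\imath$; see [1].

A *product* is one evaluation of $v\mapsto(H_0v,\dots,H_dv)$. This is what it takes to add $v$ to the basis of a subspace method. It is also the cost of forming $H(\theta)v$ when the $H_i$ are black boxes, though it can cost more when $H(\theta)$ can be assembled. For (2), it is one multiplication by $A$ and one by $A^H$. As in [5, 8], we work in exact arithmetic and do not charge for reduced problems whose size is independent of $n$.

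If the $m$ smallest eigenvalues of one matrix are separated from the others by $\delta$, block Lanczos computes the smallest with about $m\delta^{-1/2}\log(n/\varepsilon)$ products [9, 11]. We ask how much more the maximization costs. Cutting plane methods [13] call such a solver $O(d\log(1/\varepsilon))$ times. The spectral bundle method [4] is known to converge linearly under strict complementarity [2], with constants that depend on the growth of the objective. Methods that avoid large eigenvalue problems exist for two Hermitian matrices [10], and Garber [3] recently removed strict complementarity for a Frank–Wolfe method for smooth problems over the spectrahedron.

The closest earlier work is by Wang and Kılınç-Karzan [15]. They obtain an accelerated linear rate for semidefinite programs under two assumptions: strict complementarity holds, and a positive definite block of the optimal primal matrix, of order equal to its rank, is known in advance. The problem then becomes a strongly convex minimax problem, to which Nesterov's method [14, sec. 2.3] applies. The generalized trust-region subproblem is treated similarly in [16]. In eigenvalue optimization with a multiple eigenvalue, that block is unknown and may be singular.

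**Contributions.** Our main hypothesis is that a *core* is known: a subspace of dimension $m$ on whose orthogonal complement all $H(\theta)$ exceed a known upper bound for $\varphi_*$ by a margin $\delta$. A core exists for a neighborhood of every maximizer, with $m$ the multiplicity, and in several natural situations it exists for all of $\Omega$.

In section 2 we show that, given a core, $O(m\delta^{-1/2}\log(1/(\delta\varepsilon)))$ products suffice, with an absolute constant. Neither $d$ nor any condition number of the optimization problem enters. For small $\delta$ and $\varepsilon\le\delta^3$ we prove a matching lower bound for deterministic methods, which holds already for $d=0$. The method combines a matrix-valued form of Nesterov's estimate functions with a new device for the unknown block. We build this block by rank-one exchanges, each costing one product and multiplying a determinant by a fixed factor.

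If no core is given, but every $H(\theta)$ has $\lambda_{m+1}-\lambda_1\ge\delta$, a randomized variant needs $O(m\delta^{-3/2})$ products up to logarithmic factors, still independently of $d$.

In section 3 we treat a positive Crawford number, assuming a known gap at the optimal angle only. Inspired by the bracketing in [8], we obtain a core from the two ends of a bracket. This gives a global randomized method with the rate of section 2, independent of the size of $\gamma(A)$ and valid at multiple eigenvalues.

## 2. Convex eigenvalue optimization problem

Eigenvalues are numbered increasingly. We say that $H\succeq a$ *on* a subspace if $x^HHx\ge a\|x\|_2^2$ for all $x$ in it, and similarly for $\preceq$. We write $|X|^2=X^HX$ and $\langle Y,M\rangle=\operatorname{tr}(YM)$.

**Definition 2.1.** A subspace $\mathcal E\subset\mathbb C^n$ is a *core* for (1), with level $c\le1$ and margin $\delta\in(0,1/2]$, if $\varphi_*\le c$ and $H(\theta)\succeq c+\delta$ on $\mathcal E^\perp$ for every $\theta\in\Omega$.

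Here are three examples.

- The eigenspace of $\lambda_{\min}(H(\theta_*))$ at a maximizer $\theta_*$ is a core once $\Omega$ is restricted to a small ball around $\theta_*$.
- If $H(\theta)\succeq H_-$ on $\Omega$, the eigenvectors of $H_-$ with eigenvalues below $c+\delta$ span a core, for any $c\in[\varphi_*,1]$.
- If the $H_i$ are compact operators and $\varphi_*<0$, which is the setting of [5] up to sign, then every sufficiently rich finite-dimensional subspace is a core for all of $\Omega$. The proof of the next theorem does not use $n<\infty$.

**Theorem 2.2 (upper bound).** *Given a core of dimension $m$, its level and its margin $\delta$, and $\varepsilon\in(0,1)$, Algorithm 1 below returns $\bar\theta\in\Omega$ and numbers $\ell,u$ with*

$$\ell\le\varphi(\bar\theta)\le\varphi_*\le u\le\ell+\varepsilon .$$

*It stores $O((d+1)(m+1))$ vectors of length $n$, and the number of products is at most*

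$$3(m+1)\Big(1+\sqrt{2/\delta}\,\ln\frac{2}{\delta\varepsilon}\Big).$$

**Theorem 2.3 (lower bound).** *Let $d=0$, $m\ge1$, $\delta\le1/64$, and $n\ge2m+2N$. Consider the Hermitian $n\times n$ matrices of norm at most one for which the first $m$ coordinates span a core with level $0$ and margin $\delta$. Every deterministic algorithm that estimates $\lambda_{\min}$ from at most $N$ products has, on one of these matrices, an error of at least*

$$4\delta^2\exp\big(-16N\sqrt\delta/m\big).$$

For $\delta\le1/64$, $\varepsilon\le\delta^3$, and $n$ large, the deterministic complexity of (1) with a given core is therefore

$$\Theta\big(m\,\delta^{-1/2}\log(1/\varepsilon)\big)\qquad\text{for every } d\ge0 .$$

The proofs are given in sections 2.3 and 2.4.

### 2.1. Reduction to a Schur complement

We solve a slightly more general problem. Let $\Xi$ be a compact convex subset of a Euclidean space. Let $F(\xi)$, $B(\xi)$, $C(\xi)$ be affine in $\xi$, where $F$ is Hermitian of order $p$, $B$ has $p$ columns, and

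$$\delta I\preceq C(\xi)\preceq LI\quad(\xi\in\Xi),\qquad L\ge4\delta .$$

A *block* is a matrix of the shape of $B$. For a block $X$, put

$$\Phi(\xi,X)=F(\xi)+B(\xi)^HX+X^HB(\xi)+X^HC(\xi)X. \tag{3}$$

The smallest value of $\Phi(\xi,\cdot)$ in the semidefinite order is the Schur complement, attained at $X=-C(\xi)^{-1}B(\xi)$. We consider

$$\psi_*=\max_{\xi\in\Xi}\psi(\xi),\qquad \psi(\xi)=\lambda_{\min}\big(F(\xi)-B(\xi)^HC(\xi)^{-1}B(\xi)\big). \tag{4}$$

Here $F(\cdot)$ and $B(\cdot)$ are known, and a product returns the affine map $C(\cdot)x$ for one vector $x$.

To bring (1) into this form, partition $H$ according to $\mathcal E\oplus\mathcal E^\perp$. Set $\xi=(\theta,\mu)\in\Xi=\Omega\times[-1,c]$ and

$$F=\begin{bmatrix}\mu&0\\0&H_{11}(\theta)\end{bmatrix},\qquad B=\begin{bmatrix}0&H_{21}(\theta)\end{bmatrix},\qquad C=H_{22}(\theta)-\mu I. \tag{5}$$

Then $p=m+1$, we may take $L=2$, and $F(\cdot)$, $B(\cdot)$ are obtained from $m$ products.

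**Lemma 2.4.** *For (5) we have $\psi(\theta,\mu)\le\varphi(\theta)$, with equality if $\mu=\varphi(\theta)$. In particular, $\psi_*=\varphi_*$.*

*Proof.* The number $t=\psi(\theta,\mu)$ is the minimum of $\mu$ and the smallest eigenvalue of $\Sigma=H_{11}-H_{21}^H(H_{22}-\mu I)^{-1}H_{21}$. From $\Sigma\succeq tI$ we get $H(\theta)\succeq\operatorname{diag}(tI,\mu I)\succeq tI$. The choice $\mu=\varphi(\theta)$ lies in $[-1,c]$ and gives $H(\theta)-\mu I\succeq0$. Then $\Sigma\succeq\mu I$ and $t=\mu$. ∎

### 2.2. The exchange method

For $p=1$, the function $\max_\xi\Phi(\xi,X)$ is strongly convex in $X$ and Nesterov's method applies. For $p>1$, its analogue $\max_\xi\lambda_{\min}(\Phi(\xi,X))$ need not be convex. We work instead with two certificates, and improve whichever one the current reduced problem allows.

The *lower certificate* consists of $\bar\xi\in\Xi$, a block $Z$, and a number $\ell$ with

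$$\Phi(\bar\xi,X)\succeq\ell I+\delta|X-Z|^2\qquad\text{for all blocks }X. \tag{6}$$

The *upper certificate* consists of blocks $T,T'$, weights $Y,Y'\succeq0$ of order $p$, and a number $u$ with

$$\langle Y,\Phi(\xi,T)\rangle+\langle Y',\Phi(\xi,T')\rangle\le u\operatorname{tr}(Y+Y')\qquad\text{for all }\xi\in\Xi. \tag{7}$$

If $Y+Y'\ne0$, they imply $\ell\le\psi(\bar\xi)\le\psi_*\le u$. We store $C(\cdot)T$ and $C(\cdot)Z$, but not $C(\cdot)T'$. The pair $(Y',T')$ holds progress for which no products have been spent yet.

Let $\tau=\sqrt{\delta/L}\le1/2$ and

$$\widetilde T=\frac{T+\tau Z}{1+\tau},\qquad \widetilde Z=(1-\tau)Z+\tau\widetilde T,\qquad R(\xi)=B(\xi)+C(\xi)\widetilde T. \tag{8}$$

We define the linearization of $\Phi$ at $\widetilde T$ and the reduced model by

$$\begin{aligned}\Lambda(\xi,X)&=\Phi(\xi,\widetilde T)+R(\xi)^H(X-\widetilde T)+(X-\widetilde T)^HR(\xi),\\ M(\xi)&=\Lambda(\xi,\widetilde Z)-\frac\tau\delta|R(\xi)|^2 .\end{aligned} \tag{9}$$

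The $p\times p$ matrix $M(\xi)$ is a concave quadratic function of $\xi$, and its coefficients are computed from stored vectors. The reduced problem is to maximize $\lambda_{\min}(M(\xi))$ over $\Xi$. By the minimax theorem, there are $\hat\xi\in\Xi$, a matrix $P\succeq0$ of trace one, and a number $\nu$ such that

$$M(\hat\xi)\succeq\nu I,\qquad \langle P,M(\xi)\rangle\le\nu\quad\text{for all }\xi\in\Xi. \tag{10}$$

For (5), this is a semidefinite program over $\Xi$ with a matrix inequality of order at most $(d+3)p$.

---

**Algorithm 1.** Exchange method.

**Input:** Problem (4), bounds $\delta$ and $L$, tolerance $\varepsilon>0$.
**Output:** $\bar\xi,\ell,u$ with $\ell\le\psi(\bar\xi)\le\psi_*\le u\le\ell+\varepsilon$.

1. Choose $\bar\xi\in\Xi$. Set $Z=-B(\bar\xi)/\delta$ and $\ell=\lambda_{\min}(F(\bar\xi)-|B(\bar\xi)|^2/\delta)$. Set $T=T'=0$, $Y=I$, $Y'=0$, and $u=\max_\Xi\operatorname{tr}F(\xi)/p$.
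2. If $u-\ell\le\varepsilon$, stop. Otherwise form (8) and (9), solve (10), and put
$$Z^+=\widetilde Z-\frac\tau\delta R(\hat\xi),\qquad T^+=\widetilde T-\frac1LR(\hat\xi).$$
3. *Lower step.* If $\nu\ge(\ell+u)/2$, set
$$\bar\xi\leftarrow(1-\tau)\bar\xi+\tau\hat\xi,\qquad \ell\leftarrow(1-\tau)\ell+\tau\nu,\qquad Z\leftarrow Z^+,$$
and go to line 2.
4. *Upper step.* Otherwise let $w=\operatorname{tr}(Y+Y')$, and let $\sigma$ be the largest number with $(1-\tau)\sigma P\preceq Y$. Set simultaneously
$$u\leftarrow\frac{wu+\tau\sigma\nu}{w+\tau\sigma},\qquad T'\leftarrow(T'Y'+\sigma T^+P)(Y'+\sigma P)^\dagger,$$
$$Y'\leftarrow Y'+\sigma P,\qquad Y\leftarrow Y-(1-\tau)\sigma P .$$
5. *Exchanges.* While $Y$ is singular, choose $e$ with $Ye=0$ and $e^HY'e=1$, put $y=Y'e$, and set
$$T\leftarrow T+(T'-T)ye^H,\qquad Y\leftarrow Y+yy^H,\qquad Y'\leftarrow Y'-yy^H .$$
Then go to line 2.

---

Line 1 costs $p$ products, and so does a lower step. An upper step costs none. An exchange costs one product, with the vector $T'y$, after which $C(\cdot)T$ is updated by linearity.

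**Theorem 2.5 (convergence).** *Algorithm 1 is well defined and maintains (6) and (7). Each iteration uses between $1$ and $p$ products. Let $g_0$ be the initial value of $u-\ell$. If the iterations completed so far have used $N$ products, then*

$$u-\ell\le g_0\,(1-\tau)^{N/(3p)}. \tag{11}$$

### 2.3. Proofs of Theorems 2.5 and 2.2

The first lemma shows that one reduced problem serves both certificates. For $p=1$ it is the estimate function argument of [14].

**Lemma 2.6 (model).** *With the quantities of line 2, the following hold.*

(a) *For every block $X$,*
$$(1-\tau)\delta|X-Z|^2+\tau\Phi(\hat\xi,X)\succeq\tau\nu I+\delta|X-Z^+|^2 .$$

(b) *For every $\xi\in\Xi$,*
$$\langle P,\Phi(\xi,T^+)\rangle\le(1-\tau)\langle P,\Phi(\xi,T)\rangle+\tau\nu .$$

*Proof.* Since $\Phi-\Lambda=(X-\widetilde T)^HC(X-\widetilde T)$, we have

$$\Lambda(\xi,X)+\delta|X-\widetilde T|^2\preceq\Phi(\xi,X)\preceq\Lambda(\xi,X)+L|X-\widetilde T|^2. \tag{12}$$

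Completing the square gives

$$\Lambda(\xi,X)+\frac\delta\tau|X-\widetilde Z|^2=M(\xi)+\frac\delta\tau\Big|X-\widetilde Z+\frac\tau\delta R(\xi)\Big|^2. \tag{13}$$

(a) The map $X\mapsto|X|^2$ is matrix convex, so

$$(1-\tau)|X-Z|^2+\tau|X-\widetilde T|^2\succeq|X-\widetilde Z|^2 .$$

By (12), the left side of (a) is therefore at least $\tau\Lambda(\hat\xi,X)+\delta|X-\widetilde Z|^2$. By (13), this equals $\tau M(\hat\xi)+\delta|X-Z^+|^2$. Now use (10).

(b) From (8) we have $\widetilde T=(1-\tau)T+\tau\widetilde Z$. As $L\tau^2=\delta$, it follows that

$$T^+=(1-\tau)T+\tau Z^+,\qquad T^+-\widetilde T=\tau(Z^+-\widetilde Z).$$

Because $\Lambda$ is affine in $X$, both sides of (12) together give

$$\Phi(\xi,T^+)\preceq(1-\tau)\Phi(\xi,T)+\tau\Big[\Lambda(\xi,Z^+)+\frac\delta\tau|Z^+-\widetilde Z|^2\Big].$$

Let $f(\xi)$ be the inner product of $P$ with the bracket. It remains to show $f\le\nu$ on $\Xi$. The function $f$ is affine, and by (13),

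$$f(\xi)=\langle P,M(\xi)\rangle+\frac\tau\delta\big\langle P,|R(\xi)-R(\hat\xi)|^2\big\rangle .$$

By (10), $f(\hat\xi)=\nu$, and for $s\in[0,1]$,

$$\nu+s\big(f(\xi)-\nu\big)=f\big(\hat\xi+s(\xi-\hat\xi)\big)\le\nu+O(s^2).$$

Letting $s\to0$ yields $f(\xi)\le\nu$. ∎

**Lemma 2.7 (merging).** *Let $Y_1,Y_2\succeq0$, and let $X,X_1,X_2$ be blocks with $X(Y_1+Y_2)=X_1Y_1+X_2Y_2$. Then, for every $\xi\in\Xi$,*

$$\langle Y_1+Y_2,\Phi(\xi,X)\rangle\le\langle Y_1,\Phi(\xi,X_1)\rangle+\langle Y_2,\Phi(\xi,X_2)\rangle .$$

*The block $X=(X_1Y_1+X_2Y_2)(Y_1+Y_2)^\dagger$ satisfies the hypothesis.*

*Proof.* Expanding around $X$ and using $C\succeq0$, we obtain

$$\langle Y_i,\Phi(\xi,X_i)\rangle\ge\langle Y_i,\Phi(\xi,X)\rangle+2\operatorname{Re}\operatorname{tr}\big((B+CX)^H(X_i-X)Y_i\big).$$

The last terms cancel on summing over $i=1,2$. The final claim holds because the kernel of $Y_1+Y_2$ lies in the kernels of $Y_1$ and $Y_2$. ∎

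*Proof of Theorem 2.5.* After line 1, (7) is immediate. Inequality (6) follows from $C\succeq\delta I$ by completing the square. Along with (6) and (7), we show that $Y\succ0$ whenever line 2 is reached, and we follow the three quantities

$$g=u-\ell,\qquad w=\operatorname{tr}(Y+Y'),\qquad G=Y+(1-\tau)Y' .$$

Initially $w=p$ and $G=I$. We will use

$$(1+r)/2\le r^{1/3}\qquad\text{for } r\in[1/2,1], \tag{14}$$

which holds at both endpoints and hence, by concavity, in between.

*Lower step.* The function $\Phi$ is affine in $\xi$. Multiplying (6) by $1-\tau$, adding $\tau\Phi(\hat\xi,X)$, and applying Lemma 2.6(a) gives (6) for the new data. The upper certificate, $w$, and $G$ are unchanged. Since $\nu\ge\ell+g/2$, the new gap is at most $(1-\tau/2)g$. By (14), this is at most $(1-\tau)^{1/3}g$.

*Upper step.* As $Y\succ0$ and $P\neq0$, the number $\sigma$ is positive and finite, and the new $Y$ is positive semidefinite and singular. Adding $\sigma$ times Lemma 2.6(b) to (7) gives

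$$\langle Y-(1-\tau)\sigma P,\Phi(\xi,T)\rangle+\langle Y',\Phi(\xi,T')\rangle+\langle\sigma P,\Phi(\xi,T^+)\rangle\le wu+\tau\sigma\nu .$$

The new total weight is $w^+=w+\tau\sigma$. Merging the last two terms on the left by Lemma 2.7 gives (7) for the new data. The lower certificate and $G$ are unchanged.

Taking traces in $(1-\tau)\sigma P\preceq Y$ shows $(1-\tau)\sigma\le w$. Hence $r=w/w^+$ lies in $[1-\tau,1]$. The new upper bound is $ru+(1-r)\nu$, and $\nu<\ell+g/2$. The new gap is therefore at most

$$\frac{1+r}2\,g\le(w/w^+)^{1/3}g .$$

*Exchange.* Suppose $G\succ0$, and let $Ye=0$ with $e\ne0$. Then $e^HY'e>0$, so the normalization in line 5 is possible, and $e^Hy=1$. The Cauchy–Schwarz inequality gives $Y'-yy^H\succeq0$. Since $e^HY=0$ and $e^Hy=1$, the new block $T_{\rm new}$ satisfies

$$T_{\rm new}(Y+yy^H)=TY+T'yy^H .$$

Lemma 2.7 thus allows us to move the weight $yy^H$ from the second term of (7) to the first. The numbers $g$ and $w$ are unchanged. The rank of $Y$ grows by one, because $y$ is not orthogonal to $e\in\ker Y$. Hence line 5 performs between $1$ and $p$ exchanges and ends with $Y\succ0$.

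An exchange replaces $G$ by $G+\tau yy^H\succ0$. From $Ge=(1-\tau)y$ we obtain $y^HG^{-1}y=1/(1-\tau)$, and therefore

$$\det(G+\tau yy^H)=\frac{\det G}{1-\tau}. \tag{15}$$

*Counting.* Suppose there have been $k_1$ lower steps and $k_2$ exchanges, so that $N=pk_1+k_2$. By (15) and the arithmetic-geometric mean inequality,

$$w\ge\operatorname{tr}G\ge p(\det G)^{1/p}=p(1-\tau)^{-k_2/p}.$$

Multiplying the estimates for the gap over all steps gives

$$g^3\le g_0^3\,(1-\tau)^{k_1}\,\frac pw\le g_0^3\,(1-\tau)^{k_1+k_2/p},$$

which is (11). ∎

Measuring rank-one updates by a determinant is a familiar device; see, e.g., [7]. Its role here is to make one product worth a fraction $1/p$ of an accelerated block step, however ill conditioned the weights become.

*Proof of Theorem 2.2.* Apply Algorithm 1 to (5) with $L=2$, and write $\bar\xi=(\bar\theta,\bar\mu)$. Lemma 2.4 gives the stated inequalities. Since $\|F\|_2\le1$ and $\|B\|_2\le1$, we have $g_0\le2+1/\delta\le2/\delta$. By (11), fewer than $3p\tau^{-1}\ln(2/(\delta\varepsilon))$ products are used by the iterations before the last one. The last iteration, line 1, and the computation of $F$ and $B$ use at most $p$ products each. We store only three blocks and the coefficients of $B(\cdot)$, $C(\cdot)T$, and $C(\cdot)Z$. ∎

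*Remark 2.8.* The method also delivers an accurate Rayleigh–Ritz subspace. Merge $T$ and $T'$ into one block $X$ by Lemma 2.7, and let $V$ be an orthonormal basis for the span of $\mathcal E$ and the columns of $X$. It has at most $2m+1$ columns. If $V^HH(\theta)V\succeq\mu I$ with $\mu\in[-1,c]$, then $\Phi((\theta,\mu),X)\succeq\mu I$, and (7) gives $\mu\le u$. Consequently, if $u<c$,

$$\varphi_*\le\max_{\theta\in\Omega}\lambda_{\min}(V^HH(\theta)V)\le\varphi_*+\varepsilon .$$

### 2.4. Proof of Theorem 2.3

We use a resisting oracle in the manner of Nemirovsky [12]. The factor $m$ again comes from a determinant.

Let $\rho=1-4\sqrt\delta\in[1/2,1)$, and fix $Q_0\in\mathbb C^{(n-m)\times m}$ with orthonormal columns. While answering the queries, we construct a partial isometry $J$ on $\mathbb C^{n-m}$ with $J^HQ_0=0$. The matrix $H$ is given by

$$H_{11}=\frac{(1-\rho)^2}8I,\qquad H_{21}=\frac{1-\rho}8Q_0,\qquad H_{22}=\frac18(I-\rho J)^H(I-\rho J).$$

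For any such $J$, we have $2\delta I\preceq H_{22}\preceq I/2$ and $\|H\|_2\le9/16$. Moreover, $J^HQ_0=0$ implies

$$H_{22}^{-1}H_{21}=(1-\rho)(I-\rho J)^{-1}Q_0,\qquad H_{21}^HH_{22}^{-1}H_{21}=H_{11}.$$

Hence $\lambda_{\min}(H)=0$. For every unit vector $y\in\mathbb C^m$, the vector

$$x(y)=\big(y,\,-(1-\rho)(I-\rho J)^{-1}Q_0y\big)$$

lies in the kernel of $H$ and satisfies $\|x(y)\|_2^2\le2$.

*The oracle.* We maintain mutually orthogonal subspaces $\mathcal V$, $\mathcal N$, and $\operatorname{range}(Q)$, where $Q$ has $m$ orthonormal columns. Initially $\mathcal V=\mathcal N=\{0\}$ and $Q=Q_0$. The map $J$ is defined and isometric on $\mathcal V$. Both $J\mathcal V$ and $\operatorname{range}(Q_0)$ lie in $\mathcal V\oplus\operatorname{range}(Q)$.

Let $z$ be the last $n-m$ coordinates of a query. First add to $\mathcal N$ the component of $z$ orthogonal to all three subspaces. Next, if $Q^Hz\ne0$, put $b=Q^Hz/\|Q^Hz\|_2$ and choose a unit vector $f$ orthogonal to the three subspaces. Define $JQb=f$, add $Qb$ to $\mathcal V$, and replace $Q$ by

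$$Q^+=Q(I-bb^H)+fb^H .$$

There is room for $f$ because $n-m\ge m+2N$. After these changes, $z\in\mathcal V\oplus\mathcal N$. When all queries have been made, we set $J=0$ on $\mathcal V^\perp$.

The vectors $f$ are orthonormal and orthogonal to $Q_0$, so $J$ has the required properties. Every later $f$ is orthogonal to $z$, and $\mathcal N$ remains orthogonal to $\mathcal V$. Thus $Jz$, $J^Hz$, and $J^HJz$ are already determined when $z$ is queried, and the oracle can answer.

*What remains unknown.* Each extension of $J$ satisfies

$$Q=(I-\rho J)Qbb^H+Q^+\big(I-(1-\rho)bb^H\big),$$

and the last factor has determinant $\rho$. By induction, the final $Q$ satisfies

$$Q_0=(I-\rho J)X+QD,\qquad \operatorname{range}(X)\subset\mathcal V,\qquad |\det D|\ge\rho^N .$$

Since $JQ=0$, it follows that $(I-\rho J)^{-1}Q_0=X+QD$, and so $Q^H(I-\rho J)^{-1}Q_0=D$. Choose a unit vector $y$ with $\|Dy\|_2\ge\rho^{N/m}$.

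The matrix $H'=H-\delta\operatorname{diag}(0,QQ^H)$ gives the same answers as $H$, because every $z$ is orthogonal to the final $Q$. Both matrices belong to the class in the theorem, and

$$\lambda_{\min}(H')\le\frac{x(y)^HH'x(y)}{\|x(y)\|_2^2}\le-\frac{\delta(1-\rho)^2\rho^{2N/m}}2=-8\delta^2\rho^{2N/m}.$$

The algorithm errs by at least $4\delta^2\rho^{2N/m}$ on one of the two. Finally, $\rho\ge e^{-8\sqrt\delta}$. ∎

### 2.5. Computing a core

A core needs only accuracy of order $\delta$, and a Chebyshev filter provides it. The next lemma is a standard argument (compare [9, 11]) in the form that we need.

**Lemma 2.9 (filter).** *Let $H$ be Hermitian with $\|H\|_2\le1$, let $1\le q\le n$ and $\eta,\zeta\in(0,1)$, and let $W\in\mathbb C^{n\times q}$ be standard complex Gaussian. Put*

$$s=\Big\lceil\sqrt{12/\eta}\,\ln\frac{8n^2}{\eta\zeta}\Big\rceil,\qquad \chi_a(t)=\mathsf T_s\Big(1+\frac{a-t}2\Big),\qquad \mathcal E_a=\operatorname{range}(\chi_a(H)W),$$

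*where $\mathsf T_s$ is the Chebyshev polynomial. With probability at least $1-\zeta$, the following hold for all $a\in[-3,3]$.*

(a) *If $\lambda_q(H)\le a-\eta$, then $\dim\mathcal E_a=q$ and $H\preceq a+\eta$ on $\mathcal E_a$.*

(b) *If $\lambda_q(H)>a-\eta$, then $H\succeq a-3\eta$ on $\mathcal E_a^\perp$.*

*Proof.* Let $U$ contain orthonormal eigenvectors for $\lambda_1,\dots,\lambda_q$. By Markov's inequality, $\|W\|_F^2\le2nq/\zeta$ with probability at least $1-\zeta/2$. The norm of each row of $(U^HW)^{-1}$ is the reciprocal of the modulus of a standard complex Gaussian. Hence $\|(U^HW)^{-1}\|_F^2\le2q^2/\zeta$ with probability at least $1-\zeta/2$. On both events,

$$\Gamma:=\|W\|_2\,\|(U^HW)^{-1}\|_2\le2n^2/\zeta .$$

The polynomial $\chi=\chi_a$ is bounded by one in modulus on $[a,a+4]$ and is decreasing on $(-\infty,a]$. The derivative of $\operatorname{arcosh}(1+t/2)$ is at least $(12\eta)^{-1/2}$ on $(0,2\eta]$. Therefore both $\chi(a-\eta)$ and $\chi(a-2\eta)/\chi(a-\eta)$ are at least

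$$\tfrac12e^{s\sqrt{\eta/12}}\ge2\Gamma/\eta .$$

(a) For $x=\chi(H)Wz$ we have $\|x\|_2\ge\|U^Hx\|_2\ge\chi(a-\eta)\|z\|_2/\|(U^HW)^{-1}\|_2$. So $\dim\mathcal E_a=q$. The component of $x$ for eigenvalues above $a$ has norm at most $\|W\|_2\|z\|_2\le\eta\|x\|_2/2$. Hence $x^H(H-aI)x\le\eta^2\|x\|_2^2$.

(b) Let $\mathcal U\subset\operatorname{range}(U)$ be the invariant subspace for the eigenvalues at most $a-2\eta$. For a unit vector $v\in\mathcal U$, choose $z$ such that $UU^HWz$ is the preimage of $v$ in $\mathcal U$ under $\chi(H)$. Then $\chi(H)Wz-v$ is orthogonal to $U$ and has norm at most $\Gamma\chi(a-\eta)/\chi(a-2\eta)\le\eta/2$. A unit vector $x\perp\mathcal E_a$ thus has a component of norm at most $\eta/2$ in $\mathcal U$. This gives $x^HHx\ge a-2\eta-\eta^2$. ∎

Computing $\mathcal E_a$ and the compression of $H$ to it takes $q(s+1)$ products. For $q=1$, the Krylov space generated by $W$ contains $\mathcal E_a$ with $a=\lambda_1+\eta$. By (a), its smallest Ritz value lies in $[\lambda_1,\lambda_1+2\eta]$. We call this value the *Lanczos estimate*.

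**Theorem 2.10 (no core given).** *Let $1\le m<n$, $\delta\in(0,1]$, and $\varepsilon,\zeta\in(0,1/2)$ be given. In each of the following cases, a randomized algorithm finds $\bar\theta\in\Omega$ with $\varphi(\bar\theta)\ge\varphi_*-\varepsilon$, with probability at least $1-\zeta$.*

(a) *Suppose a point $\theta_0\in\Omega$ is given such that $\lambda_{m+1}(H(\theta_0))-\lambda_1(H(\theta_0))\ge\delta$ and $\|H(\theta)-H(\theta_0)\|_2\le\delta/8$ on $\Omega$. Then the number of products is*

$$O\Big(\frac m{\sqrt\delta}\log\frac n{\delta\varepsilon\zeta}\Big).$$

(b) *Suppose $\lambda_{m+1}(H(\theta))-\lambda_1(H(\theta))\ge\delta$ for all $\theta\in\Omega$. Then the number of products is*

$$O\Big(\frac m{\delta^{3/2}}\log\frac1\varepsilon\,\log\frac n{\delta\varepsilon\zeta}\Big).$$

*The implied constants are absolute.*

*Proof.* (a) Put $\eta=\delta/16$, and compute a Lanczos estimate $\hat\lambda$ for $H(\theta_0)$. Apply Lemma 2.9 to $H(\theta_0)$ with $q=m+1$ and $a=\hat\lambda+12\eta$. Each of the two computations is allowed failure probability $\zeta/2$.

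Since $a-\eta\le\lambda_1+13\eta<\lambda_{m+1}$, part (b) of the lemma applies. Hence $H(\theta)\succeq\hat\lambda+7\eta$ on $\mathcal E_a^\perp$ for all $\theta\in\Omega$. Also $\varphi_*\le\hat\lambda+2\eta\le1$. Thus $\mathcal E_a$ is a core of dimension at most $m+1$, with level $\hat\lambda+2\eta$ and margin $5\eta$. Now use Theorem 2.2.

(b) Put $t=\delta/16$ and start from any $\theta_0\in\Omega$. The set $\Omega_k=(1-t)\theta_k+t\Omega$ satisfies the hypotheses of (a) at $\theta_k$. Let $\theta_{k+1}$ maximize $\varphi$ over $\Omega_k$ to accuracy $t\varepsilon/2$. By concavity,

$$\varphi_*-\varphi(\theta_{k+1})\le(1-t)\big(\varphi_*-\varphi(\theta_k)\big)+t\varepsilon/2 .$$

The initial error is at most $2$, so $\lceil t^{-1}\ln(4/\varepsilon)\rceil$ steps suffice. Divide the failure probability evenly among them. ∎

## 3. Crawford number computation

We now turn to (2), with $\|A\|_2\le1$ and $\gamma=\gamma(A)>0$. For $z=x+\imath y$, write $H(z)=xS+yK$, and let $h(\alpha)=H(e^{\imath\alpha})$. Then $\|H(z)\|_2\le|z|$, the function $h$ is $1$-Lipschitz, and

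$$h(\alpha+t)=h(\alpha)\cos t+h'(\alpha)\sin t. \tag{17}$$

Let $\alpha_*$ be an angle with $\lambda_1(h(\alpha_*))=\gamma$.

### 3.1. Brackets and cores

The 3-vector method of [8] keeps the eigenvectors at the two ends of an interval containing $\alpha_*$. The first part of the next lemma shows that coarse eigenspaces at the two ends give a core for the entire interval. The second part lets us find suitable ends without resolving the slope of the objective, which may be tiny.

**Lemma 3.1.**

(a) *Let $\alpha_l\le\alpha_r\le\alpha_l+\pi/2$, $c\in[\gamma,1]$, and $\delta'\in(0,1/2]$. Suppose that $h(\alpha_l)\succeq c+\delta'$ on $\mathcal E_l^\perp$ and $h(\alpha_r)\succeq c+\delta'$ on $\mathcal E_r^\perp$. Then $\mathcal E_l+\mathcal E_r$ is a core with level $c$ and margin $\delta'$ for*

$$\Omega=\{z=se^{\imath\alpha_l}+te^{\imath\alpha_r}:\ s,t\ge0,\ s+t\ge1,\ |z|\le1\}.$$

*The maximum of $\lambda_1(H(z))$ over $\Omega$ is at most $\gamma$, with equality if $\alpha_*\in[\alpha_l,\alpha_r]$.*

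(b) *Suppose that $h(\alpha)\preceq b$ on a subspace $\mathcal E$ of dimension $2m+1$, where $b>0$. Then $\lambda_{m+1}(h(\alpha+t))\le b$ holds for all $t\in[0,\pi/2]$ or for all $t\in[-\pi/2,0]$. A valid alternative can be read off from the compression of $h'(\alpha)$ to $\mathcal E$.*

*Proof.* (a) The set $\Omega$ is compact and convex, and it contains $e^{\imath\alpha}$ for all $\alpha\in[\alpha_l,\alpha_r]$. On it, $\lambda_1(H(z))\le|z|\gamma\le c$. On $(\mathcal E_l+\mathcal E_r)^\perp$ we have

$$H(z)=sh(\alpha_l)+th(\alpha_r)\succeq(s+t)(c+\delta')\ge c+\delta' .$$

(b) The compression of $h'(\alpha)$ has at least $m+1$ nonpositive or at least $m+1$ nonnegative eigenvalues. In the first case, let $t\in[0,\pi/2]$. By (17), $h(\alpha+t)\preceq b\cos t\le b$ on the span of the corresponding eigenvectors. The second case is symmetric. ∎

### 3.2. A global method

**Theorem 3.2.** *Let $\|A\|_2\le1$ and $\gamma(A)>0$. Suppose that $m\in\{1,\dots,n-1\}$ and $\delta>0$ are given with*

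$$\lambda_{m+1}(h(\alpha_*))\ge\gamma(A)+\delta .$$

*For $\varepsilon,\zeta\in(0,1/2)$, a randomized algorithm computes, with probability at least $1-\zeta$, a number $\ell\in[\gamma(A)-\varepsilon,\gamma(A)]$. It needs no initial guess, and the number of multiplications by $A$ and $A^H$ is*

$$O\Big(\frac m{\sqrt\delta}\Big[\log\frac1\varepsilon+\log\frac2\delta\,\log\frac n{\delta\zeta}\Big]\Big),$$

*with an absolute implied constant.*

*Proof.* If $n\le2m$, we read off $A$ column by column. Otherwise put $\eta=\delta/16$, noting that $\gamma+\delta\le1$, and divide the circle into four closed quarter arcs. We use Lemma 2.9 $O(\log(2/\delta))$ times, with fresh random vectors and with $\zeta$ divided evenly. We argue on the event that all these applications succeed.

*Stage 1: a level.* Bisect each arc. At the midpoint $\alpha$ of the current interval, compute the Lanczos estimate $\hat\lambda=v^Hh(\alpha)v$ and its unit Ritz vector $v$. Discard the right half if $v^Hh'(\alpha)v\le0$, and the left half otherwise. Stop after processing an interval of length at most $2\eta$. Let $\hat\gamma$ be the largest estimate found on the four arcs. Clearly $\hat\gamma\le\gamma+2\eta$.

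By (17), every angle discarded in a given step has $\lambda_1\le\max\{\hat\lambda,0\}$. If $\alpha_*$ is discarded, it follows that $\hat\gamma\ge\gamma$. Otherwise $\alpha_*$ is within $\eta$ of a midpoint, and $\hat\gamma\ge\gamma-\eta$. Thus

$$c:=\hat\gamma+\eta\in[\gamma,\gamma+3\eta].$$

*Stage 2: a bracket.* On each arc take a grid of $O(1/\eta)$ points, including the endpoints, with spacing at most $\eta$. Put $a=c+8\eta$, and call a grid point *gapped* if $\lambda_{m+1}(h(\alpha))>a+\eta$. We have $a+\eta\le\gamma+12\eta$, whereas $\lambda_{m+1}(h(\alpha))\ge\gamma+15\eta$ within distance $\eta$ of $\alpha_*$. So $\alpha_*$ lies between two gapped grid points of some arc.

To *probe* a grid point, apply Lemma 2.9 to $h(\alpha)$ with $q=2m+1$. There are two outcomes.

- If $\dim\mathcal E_a=q$ and $h(\alpha)\preceq a+\eta$ on $\mathcal E_a$, then Lemma 3.1(b) identifies one side of $\alpha$ in the arc, including $\alpha$ itself, that has no gapped point. We say that the probe *excludes* this side.
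- Otherwise Lemma 2.9(a) shows $\lambda_q>a-\eta$. By Lemma 2.9(b), $h(\alpha)\succeq c+5\eta$ on $\mathcal E_a^\perp$. We call the point *clear*.

Number the grid points of an arc $0,\dots,k$, and start with $i=-1$ and $j=k+1$. While $j-i>1$, probe a middle index. Move $i$ to this index if the probe excludes the left side, and move $j$ to it otherwise. Throughout, no index up to $i$ is gapped. Moreover, either $j$ is clear or no index from $j$ on is gapped.

If the arc has a gapped point, the search therefore ends at a clear point $\alpha_l$ that lies at or to the left of all gapped points. A symmetric search gives a clear point $\alpha_r$ at or to the right of all of them. In particular, $\alpha_l\le\alpha_*\le\alpha_r$ on some arc.

*Stage 3: the solution.* Consider each arc on which the searches ended at clear points $\alpha_l\le\alpha_r$. Lemma 3.1(a) provides a core of dimension at most $4m+2$, with level $c$ and margin $5\eta$. Run Algorithm 1 with this core and tolerance $\varepsilon$, and return the largest of the resulting lower bounds. All of them are at most $\gamma$, and the one from a bracket containing $\alpha_*$ is at least $\gamma-\varepsilon$.

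Stages 1 and 2 consist of $O(\log(2/\delta))$ filters, each using $O(m\delta^{-1/2}\log(n/(\delta\zeta)))$ products. By Theorem 2.2, Stage 3 uses $O(m\delta^{-1/2}\log(2/(\delta\varepsilon)))$ products. ∎

The case $m=1$ is the setting of the local convergence theorems in [8], and it is analogous to the regular case in [16]. Larger $m$ covers the multiple eigenvalues for which [8] reports only experiments. It also covers tight clusters, since the bound does not involve the spacing of the $m$ smallest eigenvalues. Only Stage 3 depends on $\varepsilon$, and it stores $O(m)$ vectors.

## 4. Conclusions

We have determined, up to an absolute constant and for small $\delta$ and $\varepsilon\le\delta^3$, the deterministic matrix-vector complexity of convex eigenvalue optimization with a given core. It equals the complexity of computing one eigenvalue, regardless of the number of parameters and of any degeneracy at the optimum. For a positive Crawford number with a known gap at the optimal angle, a core can be constructed at a cost independent of the target accuracy.

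Several questions remain. The lower bound is proved only for deterministic methods, and we do not know whether the exponent $3/2$ in Theorem 2.10(b) can be reduced to $1/2$. Our methods take $m$ and $\delta$ as input. The analysis assumes exact arithmetic and exact solutions of the reduced problems, whose cost does grow with $d$, and we have not tested the methods numerically.
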